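# Cross-validated density estimation with continuous data and very many binary variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the least-squares cross-validated kernel estimator of Li and Racine for the joint density of $p$ continuous and $k$ binary variables, allowing $k$ to be far larger than the sample size $n$. Each binary variable has its own smoothing parameter $\lambda_t\in[0,1/2]$, subject to $\sum_t(1-2\lambda_t)\le m$, and the continuous kernel is smooth. For every bounded density $f$ we prove an oracle inequality with remainder of order $\|f\|_\infty m^2\log(kn)/n$, provided $e^m m^4\log^2(kn)$ is small relative to $n$. We then let $f$ be twice differentiable and depend on a fixed but unknown set of the binary variables. Under a growth condition, the bandwidth converges at the relative rate $\tau_n\asymp m\sqrt{\log(2k)}\,n^{-p/(2p+8)}$ when $\tau_n\to0$, and the relevant binary variables receive exactly zero smoothing with probability tending to one. The estimator is asymptotically normal at every point of positive density when $\tau_n\log(2k)\to0$. When $m$ and $\log k/\log n$ diverge and $\tau_n$ is bounded, we find the leading term of the bandwidth error. For $p\le3$ this shows that asymptotic optimality is lost when $m^2\log k$ reaches the order $n^{p/(p+4)}$.

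## 1. Introduction and background

A main reason for smoothing categorical variables is that the number of cells can be much larger than the number of observations. An asymptotic theory with a fixed number of variables does not describe this situation, since every cell is eventually well populated.

Aitchison and Aitken [1] introduced the kernel for binary data that is used here. Li and Racine [13] combined it with a continuous kernel and chose the smoothing parameters by least-squares cross-validation. Their main result, Theorem 3.1 of [13], gives convergence rates for these parameters and the asymptotic normality of the estimator. It concerns a fixed number $k$ of binary variables sharing one smoothing parameter. Ouyang, Li and Racine [15] allowed one parameter per variable and showed that uniformly distributed components behave differently from the others. Hall, Racine and Li [10] showed that cross-validation smooths irrelevant covariates out of a conditional density, and Mason and Swanepoel [14] proved consistency uniformly in the bandwidth. The dimension is fixed in all of these papers, as it is in the results for continuous data of Stone [18], Hall and Marron [9] and Chacón and Duong [4].

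Less is known when the dimension grows. Grund [7] and Grund and Hall [8] let $k\to\infty$ for purely categorical data with a single smoothing parameter. Raginsky et al. [17] estimate high-dimensional binary distributions by thresholding Walsh coefficients. Feng and Simon [5] study the cost of tuning many parameters by sample splitting in regression. The closest general result that we know is that of Lerasle, Magalhães and Reynaud-Bouret [12], who select from a finite family of kernels. Their remainder is proportional to the squared logarithm of the size of the family, divided by $n$. For a product grid of $k$ smoothing parameters this is at least of order $k^2/n$.

In this paper we extend both conclusions of the Li–Racine theorem to as many as $\exp(n^c)$ binary variables, for a suitable $c>0$, each with its own smoothing parameter. The estimator and the criterion are unchanged, but we add one linear constraint to the search. We first prove an oracle inequality that permits any dependence among the variables. For densities that depend on only a fixed number of the binary variables, we then obtain rates and asymptotic normality. The other binary variables are smoothed out, yet their presence makes the *continuous* bandwidth too small. We compute this effect, including its constant, when their number is superpolynomial and the constraint is relaxed slowly with $n$. For at most three continuous variables, this locates the point at which cross-validation ceases to be asymptotically optimal.

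Section 2 defines the estimator and gives the oracle inequality. Section 3 contains the main theorem and compares it with [13]. Section 4 describes what is left open. The proofs are in two appendices.

## 2. Estimating a joint density with many binary variables

Let $Z=(X,Y)$, where $X\in\{-1,1\}^k$ and $Y\in\mathbb R^p$, and let $f$ be its joint density. We write $\int dz=\sum_x\int dy$. Put $l(a,b,\lambda)=1-\lambda$ if $a=b$, and $l(a,b,\lambda)=\lambda$ otherwise. Let $W(v)=\prod_{j\le p}w(v_j)$ and $W_h=h^{-p}W(\cdot/h)$, and set $R=\int W^2$ and $\kappa=\int v^2w(v)\,dv$. The estimator is

$$\hat f(z)=\frac1n\sum_{i=1}^nW_h(Y_i-y)\prod_{t=1}^k l(X_{i,t},x_t,\lambda_t).\tag{2.1}$$

Its integrated squared error and its cross-validation function are

$$J_n(h,\lambda)=\int(\hat f-f)^2dz,\qquad CV(h,\lambda)=\int\hat f^2dz-\frac2n\sum_{i=1}^n\hat f_{-i}(Z_i),\tag{2.2}$$

where $\hat f_{-i}$ is computed without $Z_i$. In this section we allow $p=0$, in which case $W_h=R=1$.

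For an integer $1\le m\le k$, let $(\hat h,\hat\lambda)$ minimize $CV$ over

$$\mathcal S_n=\Big\{(h,\lambda):\ n^{-1}\le h\le n,\ \ \lambda\in[0,\tfrac12]^k,\ \ \sum_{t=1}^k(1-2\lambda_t)\le m\Big\}.\tag{2.3}$$

Ties are broken lexicographically. A variable that splits the sample ($\lambda_t=0$) uses one unit of the budget $m$, and a variable that is smoothed out ($\lambda_t=1/2$) uses none. When $m=k$ the budget imposes no restriction. Put

$$\Lambda_n=m^2\log(kn).$$

**Assumption (A).** (i) $Z_1,\dots,Z_n$ are i.i.d. with a bounded density $f$. (ii) $w$ is a symmetric probability density with three continuous derivatives, and $\sup_v(1+|v|)^7|w^{(j)}(v)|<\infty$ for $0\le j\le3$.

The Gaussian kernel satisfies (A)(ii).

**Theorem 2.1.** *Under Assumption* (A), *the following hold.*

(i) *There is a constant $C$, depending only on $p$ and $w$, with this property. If $n\ge2$, $0<\varepsilon\le1$ and $Ce^m\Lambda_n^2\le\varepsilon n$, then with probability at least $1-C/n$,*

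$$J_n(\hat h,\hat\lambda)\le(1+\varepsilon)\min_{\mathcal S_n}J_n+\frac{C\|f\|_\infty\Lambda_n}{\varepsilon n}.$$

(ii) *Fix $p\ge1$ and the marginal density of $Y$. Let $k$, $m$ and $f$ vary with $n$, with $2^k\|f\|_\infty$ bounded. If $e^m\Lambda_n^2=o(n)$ and $\Lambda_n=o(n^{p/(p+4)})$, then $J_n(\hat h,\hat\lambda)/\min_{\mathcal S_n}J_n\to1$ in probability.*

Theorem 2.1 is proved in Appendix A. It requires no smoothness or sparsity of $f$. Part (ii) is a version of Stone's theorem [18] in which the number of cross-validated parameters may exceed every power of $n$.

## 3. Smoothing parameters and asymptotic normality with mixed data

From now on $p\ge1$ is fixed, while $k$ and $m$ may depend on $n$. We label the binary variables so that those on which $f$ depends come first. The estimator does not use this labelling.

**Assumption (B1).** For a fixed $r\ge0$ and a fixed density $f_0$ on $\{-1,1\}^r\times\mathbb R^p$,

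$$f(z)=2^{r-k}f_0(\zeta),\qquad \zeta=(x_1,\dots,x_r,y).$$

The function $f_0$ depends on each of $x_1,\dots,x_r$. It is twice continuously differentiable in $y$, and these derivatives are square integrable.

**Assumption (B2).** $m\ge r$ and $e^{2m}\Lambda_n=o(n^{4/(p+4)})$.

When $k$ is fixed, (B1) is only a smoothness condition, and (B2) holds with $m=k$.

Let $h_o$ minimize $\|f_0-W_h*f_0\|_2^2+R/(nh^p)$ over $h>0$, where the convolution acts on $y$. With $\nabla^2$ denoting the Laplacian in $y$, we have

$$h_o\sim\big\{pR/(\kappa^2\|\nabla^2f_0\|_2^2\,n)\big\}^{1/(p+4)}.\tag{3.1}$$

Define

$$\tau_n=2m\|f_0\|_2\sqrt{h_o^p\log(2k)/R}.\tag{3.2}$$

For $\tau\ge0$, let $\sigma(\tau)\in(0,1]$ be the unique positive root of

$$\sigma^{p+4}+\tau\sigma^{p/2}=1.\tag{3.3}$$

We measure the loss from cross-validation by $\mathcal E_n=J_n(\hat h,\hat\lambda)/\min J_n$. This minimum is over $h\in[n^{-1},n]$ and *all* $\lambda\in[0,1/2]^k$, with no budget. Finally, for $f_0(\zeta)>0$ and $\hat f$ evaluated at $(\hat h,\hat\lambda)$, put

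$$T_n(z)=\sqrt{\frac{n\hat h^p}{Rf_0(\zeta)}}\Big\{2^{k-r}\big(\hat f(z)-f(z)\big)-\frac\kappa2\hat h^2\nabla^2f_0(\zeta)\Big\}.$$

**Theorem 3.1.** *Suppose that Assumptions* (A), (B1) *and* (B2) *hold and that $\tau_n=O(1)$.*

(i) *We have $\Pr(\hat\lambda_1=\dots=\hat\lambda_r=0)\to1$, and*

$$\frac{\hat h-h_o}{h_o}=O_p(\tau_n),\qquad\sum_{t>r}(1-2\hat\lambda_t)^2=O_p(\tau_n).$$

*If $\tau_n\to0$, then $\mathcal E_n\to1$ in probability.*

(ii) *If $m\to\infty$ and $\log k/\log n\to\infty$, then $\sum_{t>r}(1-2\hat\lambda_t)^2=o_p(\tau_n)$, and*

$$\frac{\hat h}{h_o}=\sigma(\tau_n)+o_p(\tau_n),\qquad\mathcal E_n=\frac{p\,\sigma(\tau_n)^4+4\,\sigma(\tau_n)^{-p}}{p+4}+o_p(1).$$

(iii) *The law of $T_n(z)$ depends on $z$ only through $\zeta$. Let $\delta_n(\zeta)$ be its Kolmogorov distance from $N(0,1)$. If $\tau_n\log(2k)\to0$, then $\delta_n(\zeta)\to0$ for every $\zeta$ with $f_0(\zeta)>0$. If $\tau_n\to0$, or if the conditions of* (ii) *hold, then $\int\delta_nf_0\,d\zeta\to0$.*

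Theorem 3.1 is proved in Appendix B. When $\tau_n\to0$, part (ii) reads

$$\frac{\hat h-h_o}{h_o}=-\frac{\tau_n}{p+4}\{1+o_p(1)\}.$$

Thus the bandwidth rate in (i) is attained for every $p$, and the error is in the direction of undersmoothing.

*The threshold for optimality.* Let $p\le3$, $m\to\infty$ and $m\le(\log n)/15$. Then (B2) holds whenever $\tau_n$ is bounded, and the limit of $\mathcal E_n$ in (ii) exceeds one whenever $\tau_n\to\tau>0$. Among sequences with bounded $\tau_n$, therefore,

$$\mathcal E_n\to1\text{ in probability}\quad\Longleftrightarrow\quad m^2\log k=o(n^{p/(p+4)}).$$

The limit of $\mathcal E_n$ is asymptotic to $4\tau^2/(p+4)$ as $\tau\to\infty$. Hence the order of the remainder in Theorem 2.1(i) cannot be reduced for $1\le p\le3$.

*Comparison with the fixed-dimensional theorem.* For fixed $k$, part (i) gives the rate $n^{-p/(2p+8)}$, which is familiar from continuous data [4,9]. For $p>4$ it is faster than the rate in [13], because our benchmark $h_o$ retains the exact bias. We require more smoothness of the kernel than [13] does, and two square-integrable derivatives of the density in place of four bounded ones.

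The conclusion about $\hat\lambda$ is different in kind. The benchmark in [13] is $\lambda_o=c_2n^{-2/(p+4)}$, where $c_2$ has the sign of the constant $B_2$ defined after Eq. (B.20) of that paper. Under (B1) with $r\ge1$, integration by parts gives

$$B_2=-\frac\kappa2\sum_x\sum_{x'}\int|\nabla f(x,y)-\nabla f(x',y)|^2dy<0,$$

where $x'$ runs over the points that differ from $x$ in one coordinate. So $\lambda_o$ is negative, and it can describe only a search that admits negative kernel weights. The first part of the next proposition says what happens on the usual range. The second shows that some restriction such as (2.3) is needed when $k$ is large.

**Proposition 3.2.** *Suppose that Assumptions* (A) *and* (B1) *hold.*

(i) *Let $k$ be fixed and $r\ge1$. If $CV$ is minimized over $h\in[n^{-1},n]$ and a common value $\lambda\in[0,1/2]$, then $\Pr(\hat\lambda=0)\to1$.*

(ii) *If $w(0)>0$, $m=k$ and $k/\log n\to\infty$, then $J_n(\hat h,\hat\lambda)/\int f^2dz\to\infty$ in probability.*

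## 4. Possible extensions

Three questions are left open. First, for $p\ge4$ Assumption (B2) forces $\tau_n\to0$, so we obtain the exact bandwidth error but not the threshold for optimality. Second, when $\tau_n\log(2k)$ does not tend to zero, we prove normality only on average over the evaluation point. Third, we treat binary variables and a scalar $h$. Variables with many categories, or an $r$ that grows with $n$ in Theorem 3.1, would require further estimates.

## Appendix A

This appendix proves Theorem 2.1. The main device is that the kernel is affine in each smoothing parameter, so unbiased random rounding reduces the search set to sparse grid points without error. This adapts Maurey's sampling argument [16]. Combining Bernstein's inequality with a U-statistic inequality follows [12].

**Some notation.** The letters $C,c$ denote positive constants that may change from line to line. Let $\mu$ be the product of the uniform probability on $\{-1,1\}^k$ and Lebesgue measure, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. The density of $Z$ with respect to $\mu$ is $g=2^kf$. With $M=\|g\|_\infty$ we have $\|g\|^2\le M$. Put

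$$\theta_t=1-2\lambda_t,\qquad\Theta(m)=\Big\{\theta\in[0,1]^k:\sum_t\theta_t\le m\Big\},\qquad\Pi(\theta)=\prod_t(1+\theta_t^2).$$

For $S\subset\{1,\dots,k\}$, write $\theta_S=\prod_{t\in S}\theta_t$ and $\chi_S(x)=\prod_{t\in S}x_t$, and expand $g=\sum_S\chi_S(x)g_S(y)$. A tilde denotes the Fourier transform in $y$; the Plancherel constant is absorbed in $d\omega$.

For an even, bounded, integrable function $V$ on $\mathbb R^p$, define

$$K_{\theta,V,h}(z,z')=V_h(y-y')\prod_t(1+\theta_tx_tx_t').$$

As an integral operator on $L^2(\mu)$, this multiplies $\tilde g_S(\omega)$ by $\theta_S\tilde V(h\omega)$. Let $K=K_{\theta,W,h}$. Then $2^k\hat f=n^{-1}\sum_iK(Z_i,\cdot)$. The operator square is $K^2=K_{\theta^2,W*W,h}$, where $\theta^2=(\theta_t^2)_t$, and $K^2(z,z)=R\Pi(\theta)h^{-p}$.

Define $W^{[j]}$ by $(h\partial_h)^jW_h=(W^{[j]})_h$. By (A)(ii), for $j\le3$ this function is even and bounded, and $\int(1+|v|^2)|W^{[j]}|<\infty$. The same holds with $W*W$ in place of $W$.

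Let $P$ be the law of $Z$, let $P_n$ be the empirical measure, and put $\nu_n=P_n-P$. For a symmetric kernel $F$, let

$$U(F)=\frac1{n(n-1)}\sum_{i\ne j}\{F(Z_i,Z_j)-Fg(Z_i)-Fg(Z_j)+P(Fg)\}.$$

The average of $F(Z_i,Z_j)$ over $i\ne j$ equals $P(Fg)+2\nu_n(Fg)+U(F)$. Set

$$b=(I-K)g,\qquad\mathcal R=\|b\|^2+\frac{R\Pi(\theta)}{nh^p},\qquad\mathcal C=2^kCV+\|g\|^2+2\nu_ng,\qquad\mathcal J=2^kJ_n.$$

Minimizing $CV$ is the same as minimizing $\mathcal C$. Expanding the squares in (2.2) gives the identities

$$\mathcal C=\mathcal R-2U(K)+\Gamma,\qquad\mathcal J=\mathcal R-2\nu_nb+\Gamma,\tag{A.1}$$

where

$$\Gamma=2\nu_n\{2(I-K)g-(I-K^2)g\}+(1-n^{-1})U(K^2)-n^{-1}(2P_n-P)(K^2g).\tag{A.2}$$

**Proof of Theorem 2.1.** (i) Take a net of $[n^{-1},n]$ with logarithmic spacing at most $n^{-2}$ and at most $Cn^3$ points. At each net point apply Lemmas A.2 and A.3 with $\alpha=4\log n$, for $V=W$ and $V=W*W$. The total failure probability is at most $C/n$.

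Moving $h$ to the nearest net point changes $K$ and $K^2$ by at most $Ce^mh^{-p}n^{-2}$ in supremum norm. It changes $(I-K)g$ and $(I-K^2)g$ by at most $CMn^{-2}$ in supremum norm and $C\sqrt Mn^{-2}$ in $L^2(\mu)$. Also $\theta^2\in\Theta(m)$, $\Pi(\theta^2)\le\Pi(\theta)$, $\|(I-K^2)g\|\le2\|b\|$ and $\Lambda_n^2\le n$. Hence, throughout $\mathcal S_n$,

$$|U(K)|+|\nu_nb|+|\Gamma|\le C\Big\{\sqrt{\frac{\mathcal RM\Lambda_n}n}+\frac{M\Lambda_n}n+\mathcal R\,\frac{e^m\Lambda_n^2}n\Big\}.$$

Consequently, if $0<\eta\le1/2$ and $Ce^m\Lambda_n^2\le\eta n$, then with probability at least $1-C/n$,

$$|\mathcal C-\mathcal R|+|\mathcal J-\mathcal R|\le\eta\mathcal R+\frac{CM\Lambda_n}{\eta n}\quad\text{throughout }\mathcal S_n.\tag{A.3}$$

At a minimizer of $\mathcal C$ this gives

$$\mathcal J\le\Big(\frac{1+\eta}{1-\eta}\Big)^2\min_{\mathcal S_n}\mathcal J+\frac{CM\Lambda_n}{\eta n}.$$

Take $\eta=\varepsilon/10$ and divide by $2^k$.

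(ii) Lemma A.4 gives $\mathcal R\ge cn^{-4/(p+4)}$ on $\mathcal S_n$. By (A.3), both $\mathcal C/\mathcal R$ and $\mathcal J/\mathcal R$ tend to one in probability, uniformly on $\mathcal S_n$. $\square$

We now prove the lemmas. For an integer $q\ge1$, let

$$\mathcal G_q=\{0\}\cup\{j/(2mq):q\le j\le2mq\}.$$

For $\vartheta\in\mathcal G_q^k$, let $s(\vartheta)$ be the number of nonzero coordinates. At most $(2kmq)^s$ grid points have $s(\vartheta)=s$, so

$$\sum_{\vartheta\in\mathcal G_q^k}(4kmq)^{-s(\vartheta)}\le2.\tag{A.4}$$

**Lemma A.1.** *Let $\theta\in\Theta(m)$. Round each $\theta_t$ independently to one of its two neighbours in $\mathcal G_q$, so that the result $\vartheta_t$ has mean $\theta_t$. Let $E_*$ denote expectation over the rounding. Then $F(\theta)=E_*F(\vartheta)$ for every $F$ that is affine in each coordinate. Moreover, for $0\le j\le3$,*

$$E_*\Pi(\vartheta)\le e\,\Pi(\theta),\qquad E_*s(\vartheta)^j\le Cm^{2j},\qquad E_*\Big[s(\vartheta)^j\prod_t(1+\vartheta_t)\Big]\le Cm^{2j}e^m.$$

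**Proof.** The identity follows from independence. The gaps of $\mathcal G_q$ are at most $1/(2m)$, so $\operatorname{Var}\vartheta_t\le\theta_t/(2m)$. Therefore $1+E_*\vartheta_t^2\le(1+\theta_t^2)e^{\theta_t/(2m)}$, which gives the first bound.

By Markov's inequality, $\vartheta_t\neq0$ with probability at most $2m\theta_t$. Thus $s(\vartheta)$ is a sum of independent indicators with mean at most $2m^2$, which gives the second bound.

For the third, change measure by the density $\prod_t(1+\vartheta_t)/(1+\theta_t)$. The coordinates remain independent, the mean of $s(\vartheta)$ is at most $4m^2$, and $\prod_t(1+\theta_t)\le e^m$. $\square$

**Lemma A.2.** *Fix $h>0$, $\alpha\ge1$ and an even, bounded, integrable $V$. Put $\Lambda=\alpha+m^2\log(2k)$. With probability at least $1-12e^{-\alpha}$, for all $\theta\in\Theta(m)$,*

$$|U(K_{\theta,V,h})|\le C\Big\{\frac{\sqrt{M\Pi(\theta)h^{-p}\Lambda}}n\Big(1+\frac\Lambda{\sqrt n}\Big)+\frac{M\Lambda}n+\frac{e^mh^{-p}\Lambda^2}{n^2}\Big\},$$

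*where $C$ depends only on $V$.*

**Proof.** We use the inequality of [6,11], in the form that follows from [12, Proposition 2.2]. Let $H$ be bounded and symmetric with $EH(z,Z)=0$ for all $z$. Then, with probability at least $1-6e^{-\alpha}$,

$$\Big|\sum_{i\ne j}H(Z_i,Z_j)\Big|\le C\Big\{n\|H\|_{L^2(P\otimes P)}\alpha^{1/2}+n\|H\|_{\rm op}\alpha+\sqrt n\sup_z\|H(z,\cdot)\|_{L^2(P)}\alpha^{3/2}+\|H\|_\infty\alpha^2\Big\}.$$

Here $C$ is absolute and $\|H\|_{\rm op}$ is the operator norm on $L^2(P)$.

For $F=K_{\vartheta,V,h}$, direct integration and Schur's test give

$$\sup_z\|F(z,\cdot)\|_{L^2(P)}^2\le CM\Pi(\vartheta)h^{-p},\qquad\|F\|_{\rm op}\le CM,\qquad\|F\|_\infty\le Ch^{-p}\prod_t(1+\vartheta_t).$$

Centring $F$ in both arguments multiplies each of these norms by at most four. Apply the inequality to every $\vartheta\in\mathcal G_1^k$, with $\alpha_\vartheta=\alpha+s(\vartheta)\log(4km)$ in place of $\alpha$. By (A.4), all the bounds hold together with probability at least $1-12e^{-\alpha}$.

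On that event, use $|U(K_{\theta,V,h})|\le E_*|U(K_{\vartheta,V,h})|$. Since $\log(4km)\le2\log(2k)$, Lemma A.1 and the Cauchy–Schwarz inequality give, for $j=1,3$,

$$E_*\sqrt{\Pi(\vartheta)\alpha_\vartheta^j}\le C\sqrt{\Pi(\theta)\Lambda^j},\qquad E_*\alpha_\vartheta\le C\Lambda,\qquad E_*\Big[\alpha_\vartheta^2\prod_t(1+\vartheta_t)\Big]\le Ce^m\Lambda^2.$$

These bound the four terms. $\square$

**Lemma A.3.** *Fix $h>0$, $\alpha\ge1$ and $V\in\{W,W*W\}$. Put $b_\theta=(I-K_{\theta,V,h})g$ and $\Lambda=\alpha+\Lambda_n$. With probability at least $1-4e^{-\alpha}$, for all $\theta\in\Theta(m)$,*

$$|\nu_nb_\theta|\le C\{\|b_\theta\|\sqrt{M\Lambda/n}+M\Lambda/n\}.$$

**Proof.** Use the grid $\mathcal G_n$ and put $\alpha_\vartheta=\alpha+s(\vartheta)\log(4kmn)$. We have $|b_\vartheta|\le M$ and $Pb_\vartheta^2\le M\|b_\vartheta\|^2$. By Bernstein's inequality and (A.4), with the stated probability,

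$$|\nu_nb_\vartheta|\le C\{\|b_\vartheta\|\sqrt{M\alpha_\vartheta/n}+M\alpha_\vartheta/n\}\quad\text{for all }\vartheta\in\mathcal G_n^k.$$

Let $\vartheta$ be a rounding of $\theta$. If $S$ contains an index with $\theta_t<1/(2m)$, then $\theta_S,\vartheta_S\le1/2$, and so $|1-\vartheta_S\tilde V|\le3|1-\theta_S\tilde V|$. Otherwise $|S|\le2m^2$ and each coordinate in $S$ moves by at most $1/(2mn)$, so $|\vartheta_S-\theta_S|\le m/n$. Plancherel's identity gives

$$\|b_\vartheta\|\le3\|b_\theta\|+\sqrt M\,m/n.$$

Now apply $E_*$, using $b_\theta=E_*b_\vartheta$, $E_*\alpha_\vartheta\le C\Lambda$ and $m\le C\sqrt\Lambda$. $\square$

The last lemma is essentially due to Stone [18].

**Lemma A.4.** *If $p\ge1$, then $\|b\|^2\ge c\min(h,1)^4$, where $c$ depends only on $W$ and the marginal density of $Y$.*

**Proof.** That marginal density is $g_\emptyset$, and $\|b\|^2\ge\int\{1-\tilde W(h\omega)\}^2|\tilde g_\emptyset|^2d\omega$. The integral is positive and continuous in $h$, and it tends to $\int g_\emptyset^2$ as $h\to\infty$. By Fatou's lemma, its ratio to $h^4$ has a positive lower limit as $h\to0$. $\square$

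## Appendix B

Put $N=h_o^{-p}$, $v_n=2^rRN/n$ and $u=\log(h/h_o)$. Write $\theta=(\beta,\gamma)$, where $\beta$ consists of the first $r$ coordinates. Under the assumptions of Theorem 3.1, $M$ is fixed, $m=O(\log n)$, and

$$v_n\asymp h_o^4,\qquad\tau_nv_n\asymp\frac{m\sqrt{N\log(2k)}}n,\qquad\Lambda_n=O(N),\qquad e^{2m}\Lambda_nN=o(n).\tag{B.1}$$

In particular $e^{2m}\Lambda_n^2=o(n)$, so (A.3) is available. For a large constant $C_1$, define

$$\mathcal N=\Big\{(\theta,h):\ \theta\in\Theta(m),\ \ |u|\le C_1,\ \ \sum_{t>r}\theta_t^2\le C_1,\ \ \max_{t\le r}(1-\theta_t)\le C_1h_o^2\Big\}.$$

Let $\varphi_n(u)=\|g-W_h*g\|^2/v_n$. At $\beta=\mathbf 1$, let $G(\gamma,u)=U(K)/(\tau_nv_n)$. Then (A.1) becomes

$$\mathcal C/v_n=\varphi_n(u)+e^{-pu}\Pi(\gamma)-2\tau_nG(\gamma,u)+\Gamma/v_n\qquad(\beta=\mathbf 1).\tag{B.2}$$

We shall also use the elementary bound

$$\sup_{|u|\le C_1}|F(u)|\le|F(0)|+\int_{-C_1}^{C_1}|F'(u)|\,du.\tag{B.3}$$

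**Proof of Theorem 3.1.** (i) The point $\theta=(\mathbf 1,0)$, $h=h_o$ is feasible and has $\mathcal R=O(v_n)$. By (A.3), with probability tending to one every minimizer of $\mathcal C$ or $\mathcal J$ over $\mathcal S_n$ has $\mathcal R\le Cv_n$. At such a point, Lemma A.4 and the second term of $\mathcal R$ show that $|u|$ and $\Pi(\theta)$ are bounded. For $t\le r$ we also have

$$\|b\|^2\ge(1-\theta_t)^2\sum_{S\ni t}\|g_S\|^2,$$

and the sum is a positive constant. So these minimizers lie in $\mathcal N$ and have $|u|\le C_1-1$, if $C_1$ is large enough. We also take $C_1>1+\sup_n|\log\sigma(\tau_n)|$.

Suppose that $d=\sum_{t\le r}(1-\hat\theta_t)>0$. Move along a straight line that raises $\hat\beta$ to $\mathbf 1$ and lowers the coordinates of $\hat\gamma$ by a total of $\min(d,\sum_t\hat\gamma_t)$. This segment lies in $\mathcal N$. By Lemmas B.1(ii) and B.2(iii), the change in $\mathcal C$ is at most $-dh_o^2\{c-o_p(1)\}$, whereas minimality requires it to be nonnegative. Hence $\hat\beta=\mathbf 1$ with probability tending to one. We work on this event.

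Compare $(\hat\gamma,\hat u)$ with $(0,\hat u)$ in (B.2). Lemma B.2 gives

$$\sum_t\hat\gamma_t^2\le\Pi(\hat\gamma)-1=O_p(\tau_n).$$

Put $\psi_n(u)=\varphi_n'(u)-pe^{-pu}$. The first-order condition in $u$ is

$$\psi_n(\hat u)=pe^{-p\hat u}\{\Pi(\hat\gamma)-1\}+2\tau_n\partial_uG(\hat\gamma,\hat u)+O_p(\tau_n/m).\tag{B.4}$$

Its right side is $O_p(\tau_n)$. By Lemma B.1(i), $\psi_n(0)=0$, and $\psi_n'(u)\to4pe^{4u}+p^2e^{-pu}>0$ uniformly on $|u|\le C_1$. Therefore $\hat u=O_p(\tau_n)$.

Next consider $\mathcal E_n$. Setting $\gamma=0$ replaces $\hat f$ by its orthogonal projection onto the functions of $\zeta$, and $f$ is such a function. Thus the minimum of $J_n$ without a budget is attained in $\mathcal S_n$. If $\tau_n/m\to0$, Lemma B.2(ii) gives

$$\mathcal J=\mathcal R+o_p(v_n)\quad\text{uniformly on }\mathcal N.\tag{B.5}$$

By Lemma B.1, the minimum of $\mathcal R$ on $\mathcal N$ is attained at $\theta=(\mathbf 1,0)$, $h=h_o$, and equals $v_n\{1+p/4+o(1)\}$. Hence, if $\tau_n/m\to0$,

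$$\mathcal E_n=\frac{pe^{4\hat u}+4e^{-p\hat u}\Pi(\hat\gamma)}{p+4}+o_p(1).\tag{B.6}$$

This completes the proof of (i).

(ii) By passing to subsequences we may assume that $\tau_n\to\tau\ge0$. Since $m\to\infty$, the last terms of (B.2) and (B.4) are $o_p(\tau_n)$. The vectors in Lemma B.4(ii) satisfy $\Pi(\gamma)-1=O(m^2/n)=o(\tau_n)$.

*Case $\tau>0$.* Let $\Phi(u)=(p/4)e^{4u}+e^{-pu}-2\tau e^{-pu/2}$. Then

$$\Phi'(u)=pe^{-pu}\{e^{(p+4)u}+\tau e^{pu/2}-1\},$$

so $\Phi$ decreases strictly up to $\log\sigma(\tau)$ and increases strictly afterwards. By (B.2) and Lemma B.4(ii), $\min\mathcal C/v_n\le\min\Phi+o_p(1)$. Put $u'=\hat u-p^{-1}\log\Pi(\hat\gamma)\le\hat u$. By Lemma B.4(i),

$$\min\mathcal C/v_n\ge\Phi(u')+\frac p4(e^{4\hat u}-e^{4u'})-o_p(1).$$

It follows that $u'\to\log\sigma(\tau)$ and $\hat u-u'\to0$ in probability. These are the assertions about $\hat h$ and $\hat\lambda$.

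*Case $\tau=0$.* Part (i) gives $\hat u\to0$ and $\Pi(\hat\gamma)\to1$ in probability. Compare $\hat\gamma$ with the maximizer in Lemma B.4(ii), keeping $u=\hat u$. This gives

$$0\le e^{-p\hat u}\{\Pi(\hat\gamma)-1\}\le2\tau_n\{G(\hat\gamma,\hat u)-e^{-p\hat u/2}\}+o_p(\tau_n).$$

Let $D(u)=e^{-pu/2}-G(\hat\gamma,u)$. By Lemma B.4(i), $D\ge-o_p(1)$ uniformly. The last display therefore yields $\Pi(\hat\gamma)-1=o_p(\tau_n)$ and $D(\hat u)=o_p(1)$.

By Lemma B.2(i), $D''=O_p(1)$ uniformly. Expanding $D(\hat u\pm\eta)$ for fixed $0<\eta<1$ gives $|D'(\hat u)|\le o_p(1)+\eta\sup|D''|$. Hence $D'(\hat u)=o_p(1)$, that is, $\partial_uG(\hat\gamma,\hat u)=-p/2+o_p(1)$. Now (B.4) gives

$$\hat u=-\tau_n/(p+4)+o_p(\tau_n).$$

This is the assertion, because $\sigma(\tau)=1-\tau/(p+4)+O(\tau^2)$ as $\tau\to0$.

In both cases the formula for $\mathcal E_n$ follows from (B.6).

(iii) For $t>r$, changing the sign of $X_{i,t}$ for all $i$ preserves both the law of the sample and the function $CV$. Its effect on $\hat f$ is to change the sign of the argument $x_t$. So the law of $T_n(z)$ depends only on $\zeta$, and we may draw $x_{r+1},\dots,x_k$ uniformly and independently of the data.

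For $S\subset\{r+1,\dots,k\}$, put

$$F_S(u)=\frac1n\sum_ic_i(u)\chi_S(X_i),\qquad c_i(u)=\mathbf 1(X_{i,t}=x_t\text{ for all }t\le r)\,W_h(Y_i-y).$$

When $\hat\beta=\mathbf 1$, we have $2^{k-r}\hat f(z)=\sum_S\hat\gamma_S\chi_S(x)F_S(\hat u)$. For $j=0,1$ and $|u|\le C_1$,

$$n^{-2}\sum_iE\{\partial_u^jc_i(u)\}^2\le CN/n.\tag{B.7}$$

We first treat $S=\emptyset$. Under each hypothesis of (iii), $\hat u-u_n=o_p(1)$, where $u_n=\log\sigma(\tau_n)$. By (B.7), the derivative of $\sqrt{n/N}(F_\emptyset-EF_\emptyset)$ is $O_p(1)$ in $L^2[-C_1,C_1]$. By the Cauchy–Schwarz inequality, the values of this process at $\hat u$ and $u_n$ differ by $o_p(1)$. At $u_n$ Liapunov's theorem applies, and $\operatorname{Var}F_\emptyset\sim Rf_0(\zeta)/(nh^p)$. Taylor's formula and dominated convergence give

$$EF_\emptyset(u)=f_0(\zeta)+\kappa h^2\nabla^2f_0(\zeta)/2+o(h^2),$$

and $h_o^2\asymp\sqrt{N/n}$. Thus $T_n$, with the terms $S\ne\emptyset$ omitted, converges in law to $N(0,1)$.

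Given the data, the sum of the omitted terms has second moment

$$\Sigma_n(\zeta)=\sum_{S\ne\emptyset}\hat\gamma_S^2F_S(\hat u)^2.$$

So $\delta_n(\zeta)\to0$ whenever $\Sigma_n(\zeta)=o_p(N/n)$.

Let $\zeta_i=(X_{i,1},\dots,X_{i,r},Y_i)$. Given the $\zeta_i$, each $\partial_u^jF_S(u)$ with $S\neq\emptyset$ is a weighted sum of independent signs. Apply Hoeffding's inequality with exponent $\alpha+|S|\log(2k)$, sum over $S$, and use (B.7). For $j=0,1$ this gives

$$E\max_{S\ne\emptyset}|S|^{-1/2}|\partial_u^jF_S(u)|\le C\sqrt{N\log(2k)/n}.$$

By (B.3), the bound for $j=0$ remains true with a supremum over $u$ inside the expectation. Moreover,

$$\sum_S|S|\hat\gamma_S^2\le\Pi(\hat\gamma)\sum_t\hat\gamma_t^2=O_p(\tau_n).$$

Hence $\Sigma_n(\zeta)=O_p\{\tau_n\log(2k)N/n\}$, which proves the pointwise assertion.

For the averaged assertion, orthogonality and (B.5) give

$$2^r\int\Sigma_n\,d\zeta=\mathcal J(\hat\theta,\hat h)-\mathcal J((\mathbf 1,0),\hat h)=v_ne^{-p\hat u}\{\Pi(\hat\gamma)-1\}+o_p(v_n)=o_p(N/n).$$

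Since $f_0$ is a bounded density, $\int E\min(1,n\Sigma_n/N)f_0\,d\zeta\to0$. Every subsequence therefore has a further subsequence along which $\Sigma_n(\zeta)=o_p(N/n)$ for almost every $\zeta$ with $f_0(\zeta)>0$. Dominated convergence gives $\int\delta_nf_0\,d\zeta\to0$. $\square$

**Proof of Proposition 3.2.** (i) With $m=k$, Assumption (B2) holds and $\tau_n\to0$. The point $\theta=(1,\dots,1)$, $h=h_o$ has $\mathcal R=O(v_n)$. As above, the minimizer lies in $\mathcal N$ with probability tending to one. Lemmas B.1(ii) and B.2(iii) give $\sum_t\partial\mathcal C/\partial\theta_t\le-h_o^2\{c-o_p(1)\}$ on $\mathcal N$. So the common value of the $\hat\theta_t$ is one with probability tending to one.

(ii) With probability tending to one, $X_1$ and $X_2$ agree in at least $s=\lceil k/3\rceil$ coordinates, and $W_n(Y_1-Y_2)\ge cn^{-p}$. Take $h=n$, with $\theta_t=1/2$ on $s$ of these coordinates and $\theta_t=0$ elsewhere. For large $n$,

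$$2^kCV\le Rn^{-p}(5/4)^s-cn^{-p-2}(3/2)^s\le-e^{k/10}.$$

On the other hand, if $R\Pi(\theta)h^{-p}\le n^2$, then $\sum_t\theta_t^2\le C\log n$. Hence $\sum_t\theta_t\le C\sqrt{k\log n}$, and $2^kCV\ge-2\|K\|_\infty\ge-e^{o(k)}$. So the minimizer has $R\Pi(\hat\theta)\hat h^{-p}>n^2$. Because $K\ge0$, this implies $\|2^k\hat f\|^2>n$, whereas $\|g\|$ is fixed. $\square$

The following lemmas are stated under the assumptions of Theorem 3.1, for any fixed $C_1$.

**Lemma B.1.** (i) *Eq.* (3.1) *holds and $\varphi_n'(0)=p$. Uniformly on compact sets, $\varphi_n(u)\to(p/4)e^{4u}$ together with its first two derivatives.*

(ii) *For large $n$, on $\mathcal N$, we have $\partial\mathcal R/\partial\theta_t\le-ch_o^2$ for $t\le r$, and $0\le\partial\mathcal R/\partial\theta_t\le Cv_n$ for $t>r$.*

**Proof.** (i) For $j\le2$, the function $h^{-2}(h\partial_h)^j\{1-\tilde W(h\omega)\}$ is bounded by $C|\omega|^2$ in absolute value and tends to $2^j\kappa|\omega|^2/2$ as $h\to0$. Dominated convergence gives

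$$(h\partial_h)^j\|g-W_h*g\|^2=4^jh^4\{\kappa^2\|\nabla^2g\|^2/4+o(1)\}.$$

With Lemma A.4, this shows that $h_o$ exists for large $n$ and tends to zero. Its first-order condition is $\varphi_n'(0)=p$, and the other claims follow.

(ii) Only sets $S\subset\{1,\dots,r\}$ occur in the expansion of $g$. For $t\le r$,

$$\frac{\partial\|b\|^2}{\partial\theta_t}=-2\sum_{S\ni t}\theta_{S\setminus\{t\}}\int\{1-\theta_S\tilde W(h\omega)\}\tilde W(h\omega)|\tilde g_S|^2d\omega.$$

We have $(1-\theta_S\tilde W)\tilde W\ge(1-\tilde W)\tilde W$, and $\theta_{S\setminus\{t\}}\to1$ uniformly on $\mathcal N$. The derivative is therefore at most

$$-h^2\Big\{\kappa\sum_{S\ni t}\|\nabla g_S\|^2+o(1)\Big\}.$$

The sum is positive, because a nonzero square-integrable function cannot have zero gradient. For $t>r$ the derivative of $\|b\|^2$ vanishes. For every $t$, the derivative of the second term of $\mathcal R$ lies in $[0,Cv_n]$, and $v_n=O(h_o^4)$. $\square$

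**Lemma B.2.** *The following hold uniformly on $\mathcal N$.*

(i) *$\partial_u^jU(K)=O_p(\tau_nv_n)$ for $j=0,1,2$. Where $\gamma=0$, $U(K)=O_p(\tau_nv_n/m)$.*

(ii) *$\nu_nb$, $\Gamma$ and $\partial_u\Gamma$ are $O_p(\tau_nv_n/m)$.*

(iii) *$\max_{t\le k}|\partial\{\Gamma-2U(K)\}/\partial\theta_t|=o_p(h_o^2)$.*

**Proof.** Let $m'$ be an integer with $1\le m'\le m+C$. Let $V$ be $W^{[j]}$ or $(W*W)^{[j]}$ with $j\le3$. Apply Lemma A.2 with budget $\min(m',k)$ and integrate over $\alpha$. For $|u|\le C_1$ we obtain

$$E\sup_{\theta\in\Theta(m'),\ \Pi(\theta)\le C}|U(K_{\theta,V,h})|\le\frac{Cm'\sqrt{N\log(2k)}}n.\tag{B.8}$$

Indeed, the ratios of the other terms to the leading one are at most constant multiples of $\Lambda_n/\sqrt n$, $\sqrt{\Lambda_n/N}$ and $e^m\sqrt N\Lambda_n^{3/2}/n$. All three are bounded by (B.1). By (B.3), for $j\le2$ the supremum in (B.8) may also be taken over $u$.

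The choices $m'=m$ and $m'=r+1$ give (i). On $\mathcal N$ the vector $\theta^2$ has bounded sum. So a constant $m'$ shows that $U(K^2)$ and $\partial_uU(K^2)$ are $O_p(\tau_nv_n/m)$.

The derivative of $U(K)$ in $\theta_t$ is the difference of its values at $\theta_t=1$ and $\theta_t=0$. The same is true of $U(K^2)$, up to a factor $2\theta_t$. Taking $m'=m+1$ shows that these derivatives are $O_p(\tau_nv_n)=o_p(h_o^2)$, uniformly in $t$.

For the linear terms, write

$$(I-K)g=(g-W_h*g)+\sum_{S\subset\{1,\dots,r\}}(1-\beta_S)\,\chi_S\,(W_h*g_S).$$

The function $g-W_h*g$ and its first two $u$-derivatives have norm $O(h_o^2)$. The functions $\chi_S(W_h*g_S)$ and their first two $u$-derivatives have norm $O(1)$. Also $1-\beta_S=O(h_o^2)$. Use $E(\nu_nF)^2\le M\|F\|^2/n$ and (B.3). Uniformly on $\mathcal N$, $\nu_n(I-K)g$ and its $u$-derivative are $O_p(h_o^2/\sqrt n)=O_p(\tau_nv_n/m)$, and its $\theta_t$-derivatives are $O_p(n^{-1/2})=o_p(h_o^2)$.

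The same argument applies to $K^2$. The last term of (A.2) and its first derivatives are $O(1/n)$. $\square$

The remaining lemmas give the constant in Theorem 3.1(ii). We write $\|\cdot\|_F$ for the Frobenius norm. The upper bound below is a comparison with Gaussian chaos, as in [3, Example 2.12]. The lower bound is the high-temperature expansion familiar from the Ising model.

**Lemma B.3.** *Let $B$ be a symmetric matrix with nonnegative entries, zero diagonal and row sums at most $\rho$. Let $\xi$ be a vector of independent uniform signs. For $0\le a<1/(2\rho)$,*

$$\sum_{i<j}\log\cosh(2aB_{ij})\le\log Ee^{a\xi'B\xi}\le\frac{a^2\|B\|_F^2}{1-2a\rho}.$$

**Proof.** We have

$$e^{a\xi'B\xi}=\prod_{i<j}\cosh(2aB_{ij})\{1+\tanh(2aB_{ij})\xi_i\xi_j\}.$$

Every monomial in the signs has nonnegative mean, which gives the lower bound.

That mean is also at most the corresponding standard Gaussian moment. Expanding the exponential gives $Ee^{a\xi'B\xi}\le\prod_i(1-2a\varpi_i)^{-1/2}$, where the $\varpi_i$ are the eigenvalues of $B$. They sum to zero and satisfy $|\varpi_i|\le\rho$. Finally, $-\frac12\log(1-2y)-y\le y^2/(1-2|y|)$ for $|y|<1/2$. $\square$

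We use the upper bound through the following standard fact [3, Section 2.4]. If $\log Ee^{aT}\le a^2F^2/(1-2a\rho)$ for $0\le a<1/(2\rho)$, then

$$\Pr(T>2F\sqrt\alpha+2\rho\alpha)\le e^{-\alpha}\qquad(\alpha>0).\tag{B.9}$$

**Lemma B.4.** *Suppose also that $m\to\infty$ and $\log k/\log n\to\infty$.*

(i) *$G(\gamma,u)\le e^{-pu/2}\Pi(\gamma)^{1/2}+o_p(1)$, uniformly on $\mathcal N\cap\{\beta=\mathbf 1\}$.*

(ii) *Uniformly in $|u|\le C_1$,*

$$\max\Big\{G(\gamma,u):\ \gamma\in[0,1]^{k-r},\ \sum_t\gamma_t\le m-r,\ \sum_t\gamma_t^2\le m^2/n\Big\}\ge e^{-pu/2}-o_p(1).$$

**Proof.** By Lemma B.2(i), $G$ is Lipschitz in $u$ with a constant that is $O_p(1)$ uniformly in $\gamma$. It therefore suffices to treat one fixed $u$. Put $\ell=\log k+5\log n$. Then $\ell\sim\log k$, and $\ell=O(N/m^2)=o(N)$ by (B.1).

*Step 1: conditioning.* Let $A_{ii}=0$, and for $i\ne j$ let

$$A_{ij}=2^r\,\mathbf 1(X_{i,t}=X_{j,t}\text{ for all }t\le r)\,W_h(Y_i-Y_j).$$

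We have $0\le A_{ij}\le CN$ and $E(A_{ij}\mid\zeta_i)\le M$. By Bernstein's inequality, all row sums are at most $Cn$ with probability at least $1-ne^{-cn/N}$. Also $EA_{12}^2\sim4^rR\|f_0\|_2^2h^{-p}$, and the variance of $\|A\|_F^2/n^2$ is $O(N^2/n+N^3/n^2)=o(N^2)$. Hence

$$\frac{2m\|A\|_F\sqrt{\log k}}{n(n-1)}=\tau_nv_ne^{-pu/2}\{1+o_p(1)\}.\tag{B.10}$$

We now condition on $\zeta_1,\dots,\zeta_n$, assuming that the row sums are at most $Cn$ and that $\|A\|_F\asymp n\sqrt N$. The columns $\xi_t=(X_{1,t},\dots,X_{n,t})'$, $t>r$, are independent vectors of uniform signs. Define

$$A(\gamma)_{ij}=A_{ij}\prod_{t>r}(1+\gamma_tX_{i,t}X_{j,t}),\qquad Q(\gamma)=\sum_{i,j}\{A(\gamma)_{ij}-A_{ij}\}.$$

The kernel of $Q$ is already centred in each argument, so

$$U(K)=U(K)|_{\gamma=0}+\frac{Q(\gamma)}{n(n-1)}.$$

The first term is $o_p(\tau_nv_n)$ by Lemma B.2(i). It remains to estimate $Q$.

*Step 2: the matrices $A(\gamma)$.* We claim that, with probability tending to one, all $\gamma$ with $\sum_t\gamma_t\le m$ satisfy

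$$\max_i\sum_jA(\gamma)_{ij}\le Cn,\qquad\|A(\gamma)\|_F^2\le(1+\eta_n)\Pi(\gamma)\|A\|_F^2,\tag{B.11}$$

for a deterministic sequence $\eta_n\to0$.

For nonempty $S\subset\{r+1,\dots,k\}$, the variables $\chi_S(X_i)$, $i\le n$, are independent signs. The matrix $(A_{ij}^2)$ has row sums at most $CnN$ and Frobenius norm at most $CnN^{3/2}$. Hoeffding's inequality, Lemma B.3 and (B.9), with $\alpha=|S|\ell$, give

$$\Big|\sum_jA_{ij}\chi_S(X_j)\Big|\le C|S|\sqrt{nN\ell},\qquad\sum_{i,j}A_{ij}^2\chi_S(X_i)\chi_S(X_j)\le C|S|\,nN\sqrt{N\ell}.$$

These hold for all $i$ and $S$, except with probability at most $3n\sum_{s\ge1}n^{-5s}$.

Expand the product defining $A(\gamma)$. Since $\sum_S|S|\gamma_S\le me^m$, its row sums are at most $Cn+Cme^m\sqrt{nN\ell}$, which is $O(n)$ by (B.1).

For the Frobenius norm, use $(1\pm\gamma_t)^2=(1+\gamma_t^2)(1\pm\bar\gamma_t)$, where $\bar\gamma_t=2\gamma_t/(1+\gamma_t^2)$. Since $\sum_S|S|\bar\gamma_S\le2me^{2m}$, (B.1) gives

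$$\frac{\|A(\gamma)\|_F^2}{\Pi(\gamma)}-\|A\|_F^2\le Cme^{2m}nN\sqrt{N\ell}=O(e^{2m}nN^2)=o(n^2N).$$

This proves (B.11).

*Step 3: the upper bound.* Take distinct indices $t_1,\dots,t_s>r$, with weights $\gamma_{t_1},\dots,\gamma_{t_s}\in[0,1]$ of total at most $m$. Let $\gamma^{(j)}$ carry the first $j$ weights and vanish elsewhere. Put

$$\mathcal M_s=\sum_{j=1}^s\xi_{t_j}'A(\gamma^{(j-1)})\,\xi_{t_j}.$$

The $j$th matrix depends only on the preceding columns. Replace it by zero if it violates (B.11); this changes nothing on the event of Step 2. Apply Lemma B.3 to one column at a time, conditionally on the preceding columns. The modified sum satisfies (B.9) with

$$F^2=s(1+\eta_n)\Pi(\gamma^{(s)})\|A\|_F^2,\qquad\rho=Cn.$$

Take $\alpha=s\ell$, and restrict the weights to multiples of $1/(sn^3)$. There are at most $k^s$ ordered index sets. The number of weight vectors is at most $\binom{smn^3+s}{s}\le n^{4s}$ for large $n$. The failure probabilities, summed over all choices and all $s$, total at most $\sum_{s\ge1}n^{-s}\to0$.

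Rounding arbitrary weights down to this grid does not increase $\Pi$. It changes each term of $\mathcal M_s$ by at most $n^{-3}e^m\sum_{i,j}A_{ij}\le C$. Since $n\ell=o(\|A\|_F\sqrt\ell)$, we conclude that, with probability tending to one,

$$\mathcal M_s\le2s\|A\|_F\sqrt{\Pi(\gamma^{(s)})\log k}\,\{1+o(1)\}\tag{B.12}$$

simultaneously for all $s$, all indices and all weights.

Given $\gamma$, arrange its coordinates as $\gamma_{t_1}\ge\dots\ge\gamma_{t_{k-r}}$, and set $\gamma_{t_{k-r+1}}=0$. Sorting coordinates to bound a noise term is a device from sparse regression; see [2]. Telescoping the product in $Q$ and summing by parts gives

$$Q(\gamma)=\sum_j\gamma_{t_j}\,\xi_{t_j}'A(\gamma^{(j-1)})\xi_{t_j}=\sum_s(\gamma_{t_s}-\gamma_{t_{s+1}})\mathcal M_s.$$

The coefficients are nonnegative, and $\sum_ss(\gamma_{t_s}-\gamma_{t_{s+1}})=\sum_t\gamma_t\le m$. By (B.12),

$$Q(\gamma)\le2m\|A\|_F\sqrt{\Pi(\gamma)\log k}\,\{1+o(1)\}.$$

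Together with (B.10), this proves (i).

*Step 4: the lower bound.* We use Cramér's change of measure. Let $H_t=\xi_t'A\xi_t/(2\|A\|_F\sqrt{\log k})$. The entries and row sums of $A$ are at most $Cn$, and $n\sqrt{\log k}/\|A\|_F\to0$. The two bounds of Lemma B.3 therefore give

$$Ek^{2aH_t}=k^{a^2+o(1)}\quad\text{for each fixed }a>0.$$

Fix $0<\eta<1/2$ and put $a=1-\eta$. Tilt the law of $H_t$ by the factor $k^{2aH_t}$. Under the tilted law, Markov's inequality and the last display at $a\pm\eta$ show that $|H_t-a|>\eta$ has probability at most $2k^{-\eta^2+o(1)}$. Returning to the original law,

$$\Pr(H_t\ge1-2\eta)\ge k^{a^2-2a(a+\eta)-o(1)}=k^{-1+\eta^2-o(1)}.$$

The number of indices $t>r$ with $H_t\ge1-2\eta$ is binomial, and its mean eventually exceeds every power of $n$. With probability tending to one there are at least $n$ such indices. Give $n$ of them the weight $\gamma_t=(m-r)/n$, and give all other indices weight zero. This $\gamma$ is admissible in (ii).

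For $|a_t|\le1/2$ we have

$$\prod_t(1+a_t)\ge\exp\Big(\sum_ta_t-\sum_ta_t^2\Big)\ge1+\sum_ta_t-\sum_ta_t^2.$$

Because $A_{ij}\ge0$, it follows that

$$Q(\gamma)\ge\sum_t\gamma_t\,\xi_t'A\xi_t-\frac{m^2}n\sum_{i,j}A_{ij}\ge2(1-2\eta)(m-r)\|A\|_F\sqrt{\log k}-Cm^2n.$$

The last term is $o(m\|A\|_F)$, and $(m-r)/m\to1$. Since $\eta$ is arbitrary, (B.10) gives (ii). $\square$

## References

[1] J. Aitchison, C.G.G. Aitken, Multivariate binary discrimination by the kernel method, Biometrika 63 (1976) 413–420.

[2] P.C. Bellec, G. Lecué, A.B. Tsybakov, Slope meets Lasso: improved oracle bounds and optimality, Ann. Statist. 46 (2018) 3603–3642.

[3] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities: A Nonasymptotic Theory of Independence, Oxford University Press, Oxford, 2013.

[4] J.E. Chacón, T. Duong, Data-driven density derivative estimation, with applications to nonparametric clustering and bump hunting, Electron. J. Statist. 7 (2013) 499–532.

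[5] J. Feng, N. Simon, An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression, arXiv:1903.12297.

[6] E. Giné, R. Latała, J. Zinn, Exponential and moment inequalities for U-statistics, in: High Dimensional Probability II, Birkhäuser, Boston, 2000, pp. 13–38.

[7] B. Grund, Kernel estimators for cell probabilities, J. Multivariate Anal. 46 (1993) 283–308.

[8] B. Grund, P. Hall, On the performance of kernel estimators for high-dimensional sparse binary data, J. Multivariate Anal. 44 (1993) 321–344.

[9] P. Hall, J.S. Marron, Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation, Probab. Theory Related Fields 74 (1987) 567–581.

[10] P. Hall, J. Racine, Q. Li, Cross-validation and the estimation of conditional probability densities, J. Amer. Statist. Assoc. 99 (2004) 1015–1026.

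[11] C. Houdré, P. Reynaud-Bouret, Exponential inequalities, with constants, for U-statistics of order two, in: Stochastic Inequalities and Applications, Birkhäuser, Basel, 2003, pp. 55–69.

[12] M. Lerasle, N. Magalhães, P. Reynaud-Bouret, Optimal kernel selection for density estimation, in: High Dimensional Probability VII, Birkhäuser, 2016; arXiv:1511.02112, whose numbering is used here.

[13] Q. Li, J. Racine, Nonparametric estimation of distributions with categorical and continuous data, J. Multivariate Anal. 86 (2003) 266–292.

[14] D.M. Mason, J.W.H. Swanepoel, Uniform in bandwidth consistency of kernel estimators of the density of mixed data, Electron. J. Statist. 9 (2015) 1518–1539.

[15] D. Ouyang, Q. Li, J. Racine, Cross-validation and the estimation of probability distributions with categorical data, J. Nonparametric Statist. 18 (2006) 69–100.

[16] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle 1980–1981, Exp. V, École Polytechnique, Palaiseau, 1981.

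[17] M. Raginsky, J. Silva, S. Lazebnik, R. Willett, A recursive procedure for density estimation on the binary hypercube, arXiv:1112.1450.

[18] C.J. Stone, An asymptotically optimal window selection rule for kernel density estimates, Ann. Statist. 12 (1984) 1285–1297.
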